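# Rao–Blackwell theorems for look-ahead estimators of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-step look-ahead estimator replaces each term $f(X_t)$ of an ergodic average by $P^kf(X_t)$. It is often called a Rao–Blackwellisation, although each term is conditioned on a different $\sigma$-field and the known comparisons concern variances. We show that it is frequently a true Rao–Blackwellisation, and of many chains at once. Let $N_k$ be the largest number of independent trajectories whose pooled ergodic average has the look-ahead estimator as its conditional expectation, at all sample sizes. One trajectory then does at least as well as $N_k$ of them, for every functional, sample size and convex loss. On a countable space, $N_k\ge1$ for all $k$ if and only if the kernel satisfies a randomised form of Ricci-flatness. For every finite chain that strictly contracts centred functions in $L^2(\pi)$, $N_k$ has exact order $\|P^k-\Pi\|^{-2}$. For a $\rho$-Lipschitz map perturbed by Gaussian noise, $N_k\ge\lfloor\rho^{-2k}\rfloor$ in every dimension, and this is sharp. In continuous time, the Rao–Blackwell property characterises log-concavity for Langevin diffusions and nonnegative Ricci curvature for compact manifolds. Reversibility is neither necessary nor sufficient.

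## 1 Introduction

### 1.1 Problem formulation

Let $P$ be a Markov kernel on a Polish space $\mathcal X$, and let $X=(X_t)_{t\ge0}$ be a chain with kernel $P$. When $P$ is known, as in Markov chain Monte Carlo, its invariant distribution $\pi$ can be estimated by any of the look-ahead estimators

$$
\widehat\pi_n^{\,k}=\frac1n\sum_{t=0}^{n-1}P^k(X_t,\cdot),\qquad k\ge0 .
$$

The case $k=0$ is the empirical measure. The motivation for taking $k\ge1$ is the identity $P^kf(X_t)=\mathbf E[f(X_{t+k})\mid X_t]$. If all terms were conditioned on the same $\sigma$-field, Jensen's inequality would give an improvement for every $f$, every $n$ and every convex loss. We ask for which kernels this conclusion holds although the $\sigma$-fields differ, and how large the improvement is.

Our approach is to look for other trajectories of which $\widehat\pi_n^{\,k}$ is the conditional expectation. We seek mutually independent chains $Y^1,\dots,Y^N$ with kernel $P$, each coupled with $X$, such that

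$$
\widehat\pi_n^{\,k}=\mathbf E\Big[\frac1{Nn}\sum_{j=1}^N\sum_{t=0}^{n-1}\delta_{Y^j_t}\;\Big|\;X\Big]\qquad\text{for all }n. \tag{1}
$$

The largest possible $N$ is denoted by $N_k$. Thus $N_k\ge1$ is a Rao–Blackwell theorem, and the size of $N_k$ measures the gain in units of independent runs.

### 1.2 Look-ahead estimation and Rao–Blackwellisation

The averaging of conditional distributions along a chain grew out of the work of Gelfand and Smith [9], and was developed under the name look-ahead by Henderson and Glynn [12]. Liu, Wong and Kong [14] proved a variance reduction for two-component Gibbs samplers. McKeague and Wefelmeyer [15] proved an asymptotic one for reversible kernels, and Berg, Zhu and Clayton [4] did so for deterministic-sweep Gibbs samplers.

Our starting point is the paper of Azaïs, Henry and Péchoux [1]. They study the sum over states of the asymptotic variances of $\widehat\pi_n^{\,k}(x)$. They show that one step always lowers it, that further steps do so under reversibility, and that a second step can raise it otherwise. They also observe numerically that the gain grows with the spectral gap.

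All these comparisons are quadratic. Geyer [10] stressed that termwise conditioning can increase the variance, and argued that the name Rao–Blackwellisation suggests properties these estimators do not have; see the survey [17]. Casella and Robert [6] do obtain an improvement for every convex loss, but for a different estimator, which integrates out all the acceptance variables of a Metropolis–Hastings run.

### 1.3 Contribution

Section 2 defines $N_k$ and shows that (1) is equivalent to a comparison of convex risks.

Part I treats countable spaces. Theorem 3.1 gives a necessary and sufficient local condition for $N_k\ge1$ to hold for all $k$. It covers the Gibbs sampler of the high-temperature Ising model and the birth-and-death chain of [1]. Theorem 3.4 and Corollary 3.5 need no such condition, and determine $N_k$ for finite chains up to a factor independent of $k$.

Part II treats continuous spaces. Theorem 4.1 gives the sharp, dimension-free bound $N_k\ge\lfloor\rho^{-2k}\rfloor$ for nonlinear Gaussian autoregressions, including the unadjusted Langevin algorithm. Theorems 4.2 and 4.3 show that, for diffusions, the Rao–Blackwell property is equivalent to nonnegative curvature.

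The closest construction we know is the intertwining of Markov processes [8, 16, 18]. It provides, for any kernel, a chain $Y$ such that $Y_t$ has law $P^k(X_t,\cdot)$ given the *past* of $X$. Identity (1) needs this law given the *whole* of $X$, which is not always possible. For Brownian motion and $N=1$, our coupling is an instance of the Brownian sheet method for convex order [2].

The proofs also borrow the complex Riesz products of Salem and Zygmund [19], the classical representation of the gradient of a semigroup by a derivative flow, and the averaging of coefficients given the current position used by Gyöngy [11]. Throughout, we compare statistical risks and do not count the cost of evaluating $P^k$.

## 2 Convex risk of look-ahead estimators

A *$(k,N)$-coupling from $\mu$* is a family $X,Y^1,\dots,Y^N$ of chains with kernel $P$, on one probability space, such that:

- $X_0$ has law $\mu$;
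- $Y^1,\dots,Y^N$ are mutually independent, with initial law $\mu P^k$;
- for all $j$ and $t$, almost surely,

$$
\mathbf P(Y^j_t\in\cdot\mid X)=P^k(X_t,\cdot). \tag{2}
$$

Each $Y^j$ is distributed as a run from $\mu$ after a burn-in of $k$ steps, and (2) implies (1). We define $N_k\in\{0,1,\dots,\infty\}$ as the supremum of the $N$ for which such a coupling exists from every Dirac mass, with $N_k=0$ if there is none.

**Proposition 2.1.** *A $(k,N)$-coupling from $\mu$ exists if and only if*

$$
\mathbf E\,\Phi\Big(\big(P^kf(X_t)\big)_{t\in T}\Big)\le
\mathbf E\,\Phi\Big(\Big(\frac1N\sum_{j=1}^Nf(Y^j_t)\Big)_{t\in T}\Big) \tag{3}
$$

*for every finite set $T$ of times, every bounded continuous $f:\mathcal X\to\mathbb R^\ell$ with $\ell\ge1$, and every real convex function $\Phi$. Here $X$ starts from $\mu$, and the $Y^j$ are independent and start from $\mu P^k$. In that case (3) holds for all integrable $f$.*

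*Proof.* See Appendix A.1. ∎

The losses in (3) are the convex functions of the estimates obtained at finitely many sample sizes. Our necessary conditions refer to this whole class of losses.

For stationary data, the comparison is directly with $\widehat\pi_n^{\,0}$. Write $\Pi f=\pi(f)$, and let $r_k$ be the norm of $P^k-\Pi$ on $L^2(\pi)$.

**Proposition 2.2.** *Suppose that $P^t(x,\cdot)\to\pi$ in total variation for some $x$. For every integer $1\le N\le N_k$, there is a $(k,N)$-coupling from $\pi$. In particular, for stationary data, every $n$ and every real $f\in L^2(\pi)$,*

$$
\mathbf{Var}\,\widehat\pi_n^{\,k}(f)\le\frac1N\mathbf{Var}\,\widehat\pi_n^{\,0}(f),
\qquad
\mathbf E\,e^{N\widehat\pi_n^{\,k}(f)}\le\big(\mathbf E\,e^{\widehat\pi_n^{\,0}(f)}\big)^N. \tag{4}
$$

*Moreover, $N_k\le r_k^{-2}$.*

*Proof.* See Appendix A.2. ∎

Thus mean squared errors are divided by $N_k$, and Chernoff bounds are raised to the power $N_k$, at every sample size.

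All our lower bounds come from the next lemma, applied with $Q=P^k$.

**Lemma 2.3.** *Let $Q$, $C$ and $K$ be Markov kernels on $\mathcal X$, $\mathcal X^2$ and $\mathcal X^{1+N}$. Let $(x',y'_1,\dots,y'_N)$ be drawn from $K(x,y_1,\dots,y_N;\cdot)$. Suppose that, for all starting points:*

- **(K1)** *$x'$ has law $P(x,\cdot)$, and $(y'_j)_j$ has law $\bigotimes_jP(y_j,\cdot)$;*
- **(K2)** *$(x',y'_j)$ has law $C(x,y_j;\cdot)$ for each $j$;*
- **(K3)** *$\int Q(x,dy)\,C(x,y;dx',dy')=P(x,dx')\,Q(x',dy')$.*

*Start the chain with kernel $K$ from $\delta_x\otimes Q(x,\cdot)^{\otimes N}$. Then its components $X,Y^1,\dots,Y^N$ have kernel $P$, the $Y^j$ are independent, and $\mathbf P(Y^j_t\in\cdot\mid X)=Q(X_t,\cdot)$.*

*Proof.* See Appendix A.3. ∎

# Part I. Discrete state space: local and spectral criteria

In this part $\mathcal X$ is countable, as in [1].

## 3 Rao–Blackwell theorems for discrete chains

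### 3.1 A necessary and sufficient condition

The criterion asks that two independent steps from the same state can be completed to a square.

**Condition 1.** For every $x$, there are random variables $A,A',D$ such that $A$ and $A'$ are independent with law $P(x,\cdot)$, and

$$
\mathbf P(D\in\cdot\mid A)=P(A,\cdot),\qquad \mathbf P(D\in\cdot\mid A')=P(A',\cdot).
$$

The condition prescribes the three bivariate marginals of $(A,A',D)$. It is therefore a linear feasibility problem on the states within two steps of $x$, and does not involve $\pi$.

**Theorem 3.1.** *The following are equivalent:*

1. *Condition 1 holds;*
2. *$N_1\ge1$;*
3. *$1\le N_k\le N_{k+1}$ for every $k$.*

*In that case, for stationary data, $\mathbf E\,\phi(\widehat\pi_n^{\,k}(f))$ is non-increasing in $k$ for every $n$, every $\pi$-integrable $f:\mathcal X\to\mathbb R^\ell$ and every convex $\phi$.*

*Proof.* See Appendix B.1. ∎

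Condition 1 is a randomised version of a known curvature condition. Chung and Yau [7] call a regular graph *Ricci-flat* if each vertex $x$ admits maps $\omega_i$, defined on $x$ and its neighbours, with two properties. First, $(\omega_iu)_i$ lists the neighbours of $u$ for each such $u$. Second, $(\omega_i\omega_jx)_j$ lists the neighbours of $\omega_ix$ for each $i$.

### 3.2 Examples and a reversible counterexample

**Proposition 3.2.** *Condition 1 holds for the following chains.*

1. *Every random walk on a countable abelian group, and simple random walk on every Ricci-flat graph.*
2. *The birth-and-death chain on $\{0,\dots,L\}$ that holds with probability $\varepsilon$ and otherwise moves up with probability $p(x)$ or down with probability $1-p(x)$, where $p$ is non-increasing, $p(0)=1$ and $p(L)=0$.*
3. *The random-scan Gibbs sampler for $\pi(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j)$ on $\{-1,1\}^d$, $d\ge2$, where $J$ is symmetric with zero diagonal and $\max_i\sum_j|J_{ij}|\le1/6$.*

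*Proof.* See Appendix B.2. ∎

The second family contains the model of [1, Section 5] for all values of its parameters. Related couplings for the last two families are used in [5] to prove entropy contraction.

The first family shows that reversibility is not necessary. It is not sufficient either, even for stationary data and a single sample size.

**Proposition 3.3.** *For stationary simple random walk on the Petersen graph, there are a set $S$ and a convex loss $\phi$ such that $\mathbf E\,\phi(\widehat\pi_n^{\,1}(S))>\mathbf E\,\phi(\widehat\pi_n^{\,0}(S))$ for every even $n$.*

*Proof.* Fix an edge $\{u,v\}$, and let $S$ consist of the four other neighbours of $u$ and $v$, so that $\pi(S)=2/5$. The graph has girth five, so no two vertices of $S$ are adjacent. Hence $\widehat\pi_n^{\,0}(S)\le1/2$ on every trajectory. However, $\widehat\pi_n^{\,1}(S)=2/3$ when the walk oscillates between $u$ and $v$. Take $\phi(z)=(z-1/2)_+$. ∎

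### 3.3 The number of independent chains

Even when Condition 1 fails, a longer look-ahead can restore the Rao–Blackwell property. Assume that $P$ is irreducible, aperiodic and positive recurrent. Let $P^*$ be its adjoint in $L^2(\pi)$, and set

$$
q_x=\frac{P^k(x,\cdot)}{\pi(\cdot)},\qquad
\eta_k=\sup_x\sum_{i\ge0}\big\|(P^*P)^i(q_x-1)\big\|_\infty .
$$

**Theorem 3.4.** *For every $k\ge1$, with the convention $0^{-2}=\infty$,*

$$
\big\lfloor(15\,\eta_k)^{-2}\big\rfloor\le N_k\le r_k^{-2}.
$$

*Proof.* See Appendix B.3. ∎

**Corollary 3.5.** *Suppose in addition that $\mathcal X$ is finite. If $r_1<1$, then for every $k\ge1$,*

$$
\big\lfloor c\,r_k^{-2}\big\rfloor\le N_k\le r_k^{-2},
\qquad c=\Big(\frac{(1-r_1^2)\min_x\pi(x)}{15}\Big)^2 .
$$

*If $r_1=1$ and the matrix $P$ is invertible, then $N_k=0$ for infinitely many $k$.*

*Proof.* See Appendix B.4. ∎

The upper bound comes from the variance of a single observation. Up to a constant, this is therefore the only obstruction, for all convex losses and all sample sizes.

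The hypothesis $r_1<1$ holds if $P$ has a positive diagonal, and also if $P$ is reversible. In the reversible case $N_k$ has order $(1-\gamma)^{-2k}$, where $\gamma$ is the absolute spectral gap, in line with the simulations of [1, Section 3]. The three-state non-reversible counterexample of [1] falls under the second case of the corollary.

# Part II. Continuous state space: a curvature approach

The constant in Corollary 3.5 deteriorates with the size of the state space. In this part, contraction of the dynamics gives sharp bounds that do not depend on the dimension.

## 4 Rao–Blackwell theorems for Gaussian noise

### 4.1 Nonlinear autoregressions

Consider on $\mathbb R^d$ the chain

$$
X_{t+1}=F(X_t)+\sigma\xi_{t+1},
$$

where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors.

**Theorem 4.1.** *If $F$ is $\rho$-Lipschitz with $0<\rho\le1$, then for every $k\ge1$,*

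$$
N_k\ge\lfloor\rho^{-2k}\rfloor .
$$

*Equality holds when $F(x)=\rho x$ and $\rho<1$.*

*Proof.* See Appendix C.1. ∎

Here is the origin of the bound. We show that (2) can be maintained by correlating the noise of $Y^j$ with that of $X$ through a state-dependent matrix of norm at most $\rho^k$. One Brownian motion can carry such correlations with $N$ mutually independent Brownian motions as soon as $N\rho^{2k}\le1$.

For $\rho<1$, two copies driven by the same noise approach each other geometrically, and $x\mapsto P(x,\cdot)$ is Lipschitz in total variation. The chain therefore converges in total variation, and Proposition 2.2 applies.

The unadjusted Langevin algorithm is the case $F(x)=x-\delta\nabla V(x)$. If $\kappa I\preceq\nabla^2V\preceq LI$ with $\kappa\ge0$, and $0<\delta<1/L$, then $N_k\ge\lfloor(1-\delta\kappa)^{-2k}\rfloor$. This chain is in general not reversible.

### 4.2 Diffusions and curvature

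For a diffusion with semigroup $(P_t)$, we define $(h,N)$-couplings and $N_h$ as in Section 2, with real times and with $P_h$ in place of $P^k$. The look-ahead estimator becomes $T^{-1}\int_0^TP_h(X_t,\cdot)\,dt$.

**Theorem 4.2.** *Let $dX_t=b(X_t)\,dt+dB_t$ on $\mathbb R^d$, where $b$ is $C^1$ with bounded derivative. If $\kappa\ge0$ and*

$$
\langle b(x)-b(y),x-y\rangle\le-\kappa|x-y|^2\qquad\text{for all }x,y, \tag{5}
$$

*then $N_h\ge\lfloor e^{2\kappa h}\rfloor$ for all $h>0$.*

*Conversely, suppose that for arbitrarily small $h>0$ there is an $(h,1)$-coupling from some initial law with finite second moment. Then (5) holds with $\kappa=0$.*

*Proof.* See Appendix C.2. ∎

When $b=\frac12\nabla\log\pi$, look-ahead is thus a Rao–Blackwellisation for all $h$ if and only if $\pi$ is log-concave. The same mechanism characterises nonnegative Ricci curvature.

**Theorem 4.3.** *Let $X$ be Brownian motion, with generator $\frac12\Delta$, on a compact connected Riemannian manifold without boundary. Then $N_h\ge1$ for all $h>0$ if and only if $\mathrm{Ric}\ge0$. If $\mathrm{Ric}\ge2\kappa\ge0$, then $N_h\ge\lfloor e^{2\kappa h}\rfloor$.*

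*Proof.* See Appendix C.3. ∎

**Remark 4.4.** Two special losses give back classical estimates of Bakry–Émery theory [3], at times when $e^{2\kappa h}$ is an integer. For a single observation, the second inequality in (4) is exponential hypercontractivity. For an infinitely long run, the first is the integrated gradient bound. The theorems extend these estimates to every convex function of the trajectory of estimates.

## A Proofs of Section 2

### A.1 Proof of Proposition 2.1

Given a coupling, (3) follows from (2) and Jensen's inequality, for any integrable $f$.

For the converse we use the following result [20, Theorem 2]. Let $U$ and $V$ be random elements of a compact convex metrisable subset of a locally convex space. If $\mathbf E\Psi(U)\le\mathbf E\Psi(V)$ for every continuous convex $\Psi$, then $U$ and $V$ can be coupled so that $\mathbf E[V\mid U]=U$.

Choose a sequence of continuous functions $f_i:\mathcal X\to[0,1]$ whose integrals determine probability measures. Set

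$$
U=\big(P^kf_i(X_t)\big)_{i,t},\qquad V=\Big(\frac1N\sum_jf_i(Y_t^j)\Big)_{i,t}.
$$

These take values in a countable product of copies of $[0,1]$. On that space, every continuous convex function is a uniform limit of maxima of finitely many affine functions, each depending on finitely many coordinates. Hence (3) yields a coupling with $\mathbf E[V\mid U]=U$.

Given $(U,V)$, draw $X$ from its conditional law given $U$. Independently, draw $(Y^j)_j$ from its conditional law given $V$. Then $U$ is a function of $X$, and $\mathbf E[V\mid X]=U$.

Finally, relabel the $Y^j$ by an independent uniform permutation. Their joint law is unchanged, and now $\mathbf E[f_i(Y^j_t)\mid X]=P^kf_i(X_t)$ for all $i,j,t$. This is (2). ∎

The same proof applies to the diffusions of Section 4.2, and needs (3) only at rational times. Indeed, their paths are continuous and $P_h$ preserves bounded continuous functions, so (2) extends to all times by dominated convergence.

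### A.2 Proof of Proposition 2.2

Apply (3) from $\delta_x$, with $T$ replaced by $T+s$, and let $s\to\infty$. The shifted chains converge to stationary chains in total variation, and both integrands are bounded. So (3) holds from $\pi$, and Proposition 2.1 provides the coupling.

Inequalities (4) follow from (1), Jensen's inequality and the independence of the $Y^j$. For $n=1$, the first one reads $\mathbf{Var}_\pi(P^kf)\le\mathbf{Var}_\pi(f)/N$. Hence $r_k^2\le1/N$. ∎

### A.3 Proof of Lemma 2.3

By (K1), the processes $X$ and $(Y^j)_j$ are Markov in the joint filtration, with kernels $P$ and $P^{\otimes N}$. This gives the stated laws and the independence.

Suppose that $Y^j_t$ has law $Q(X_t,\cdot)$ given $X_0,\dots,X_t$, as is the case for $t=0$. By (K2) and (K3), the conditional law of $(X_{t+1},Y^j_{t+1})$ given $X_0,\dots,X_t$ is $P(X_t,dx')Q(x',dy')$. The property therefore holds at time $t+1$, and by induction at all times.

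Given the joint past up to time $t$, the law of the future of $X$ depends only on $X_t$. That future is thus conditionally independent of $Y^j_t$ given $X_0,\dots,X_t$. Conditioning on it leaves the law of $Y^j_t$ unchanged. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

*1 implies 2.* If $P(x,y)>0$, let $C(x,y;\cdot)$ be the law of $(A,D)$ given $A'=y$. Otherwise let it be $P(x,\cdot)\otimes P(y,\cdot)$. With $N=1$, $K=C$ and $Q=P$, Condition 1 gives (K1)–(K3), and Lemma 2.3 applies.

*2 implies 1.* In a $(1,1)$-coupling from $\delta_x$, take $A=X_1$, $A'=Y_0$ and $D=Y_1$. By (2) at time $0$, $A'$ is independent of $A$. By (2) at time $1$, $D$ has law $P(A,\cdot)$ given $A$. It has law $P(A',\cdot)$ given $A'$ because $Y$ has kernel $P$.

*2 implies 3.* By mixing over the starting point, a $(1,1)$-coupling exists from every initial law. Let $1\le N\le N_k$. Take $N$ independent $(1,1)$-couplings $(Y^j,Z^j)$ from $P^k(x,\cdot)$. Apply (3) to $Pf$, and then Jensen's inequality given $(Y^j)_j$:

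$$
\mathbf E_x\Phi\big((P^{k+1}f(X_t))_t\big)
\le\mathbf E\,\Phi\Big(\Big(\frac1N\sum_jPf(Y^j_t)\Big)_t\Big)
\le\mathbf E\,\Phi\Big(\Big(\frac1N\sum_jf(Z^j_t)\Big)_t\Big).
$$

The $Z^j$ are independent and start from $P^{k+1}(x,\cdot)$, so $N_{k+1}\ge N$ by Proposition 2.1. Since $N_0\ge1$, statement 3 follows. It trivially implies statement 2.

For the last assertion, apply Jensen's inequality to the function $P^kf$ in a $(1,1)$-coupling from $\pi$. ∎

### B.2 Proof of Proposition 3.2

**Groups and Ricci-flat graphs.** On a group, take $(A,A',D)=(x+\xi,x+\xi',x+\xi+\xi')$, with independent increments $\xi,\xi'$. On a Ricci-flat graph, take $(\omega_Ix,\omega_{I'}x,\omega_I\omega_{I'}x)$, with independent uniform indices $I,I'$.

**Birth-and-death chains.** First let $\varepsilon=0$.

- If $A=A'=x+1$, set $D=x+2$ with probability $p(x+1)/p(x)$.
- If $A=A'=x-1$, set $D=x-2$ with probability $(1-p(x-1))/(1-p(x))$.
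- In all remaining cases, set $D=x$.

Both ratios are at most one. We have $\mathbf P(D=x+2\mid A=x+1)=p(x+1)$ and $\mathbf P(D=x-2\mid A=x-1)=1-p(x-1)$. The construction is symmetric in $A$ and $A'$, so Condition 1 holds.

Condition 1 passes from $P$ to $\varepsilon I+(1-\varepsilon)P$. Cancel each of the two steps independently with probability $\varepsilon$. Take as last corner $x$, $A$, $A'$ or $D$, according as neither step, only the first, only the second, or both are retained.

**The Ising model.** Let $x^i$ be $x$ with spin $i$ flipped. Put $x^0=x$ and $x^{ij}=(x^i)^j$. The chain moves from $x$ to $x^i$ with probability $p_i(x)$, where

$$
p_i(x)=\frac1d\Big(1+e^{2x_i\sum_jJ_{ij}x_j}\Big)^{-1}\quad(i\ge1),\qquad p_0(x)=1-\sum_{i\ge1}p_i(x).
$$

Fix $x$, and write $p_i=p_i(x)$ and $p^i_j=p_j(x^i)$. If $(A,A')=(x^i,x^j)$ with $i\ne j$ in $\{0,\dots,d\}$, set $D=x^{ij}$ with probability

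$$
\alpha_{ij}=\min\{1,\ p^i_j/p_j,\ p^j_i/p_i\},
$$

and $D=x$ otherwise.

Given $A=x^i$, this rule puts mass $p_j\alpha_{ij}\le p^i_j$ on $x^{ij}$ for each $j\ne i$. It puts mass $e_i=\sum_{j\ne i}p_j(1-\alpha_{ij})$ on $x=x^{ii}$. If $e_i\le p^i_i$, these masses are dominated by $P(x^i,\cdot)$, and the deficit has total mass $p_i$. We then draw $D$ from the normalised deficit when $A=A'=x^i$. The construction is symmetric, so it suffices to prove $e_i\le p^i_i$.

Put $\beta=1/6$ and $c_\pm=(1+e^{\mp2\beta})^{-1}$. At every state, $c_-\le dp_i\le c_+$ for $i\ge1$, and $p_0\ge c_-$. Moreover,

$$
c_+/c_-=e^{2\beta},\qquad c_+-c_-=\tanh\beta\le\beta,\qquad \beta(1+e^{2\beta})<0.4<c_- .
$$

The logistic function is $\frac14$-Lipschitz. So for distinct $i,j\ge1$, we have $|p^i_j-p_j|\le|J_{ij}|/d$, and hence $1-\alpha_{ij}\le|J_{ij}|/c_-$. For $i\ge1$, we also get

$$
p_0(1-\alpha_{i0})=(p_0-p_0^i)_+\le p^i_i-\frac{c_--\beta}{d}\le\frac{2\beta}{d}.
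$$

Consequently, for $i\ge1$,

$$
e_i\le p^i_i-\frac{c_--\beta-\beta e^{2\beta}}{d}\le p^i_i .
$$

Finally, since $d\ge2$,

$$
e_0\le\frac{2\beta c_+}{d\,c_-}\le\beta e^{2\beta}\le c_-\le p_0^0 . \qquad ∎
$$

### B.3 Proof of Theorem 3.4

The upper bound is in Proposition 2.2. For the lower bound, let $N\ge1$ satisfy $\eta:=\eta_k\le1/(15\sqrt N)$. We build the kernels of Lemma 2.3 with $Q=P^k$.

**One pair of chains.** Set $u_x=\sum_{i\ge0}(P^*P)^i(q_x-1)$. Then

$$
\|u_x\|_\infty\le\eta,\qquad q_x\ge1-\eta,\qquad (I-P^*P)u_x=q_x-1 .
$$

Define

$$
v_{x,x'}=u_{x'}-\sum_zP(x,z)u_z,\qquad
m_{x,x'}(y,y')=\frac{v_{x,x'}(y')-Pv_{x,x'}(y)}{q_x(y)} .
$$

By construction,

$$
|m_{x,x'}|\le\frac{4\eta}{1-\eta}\le\frac{2}{7\sqrt N},\qquad
\sum_{y'}P(y,y')m_{x,x'}(y,y')=0,\qquad
\sum_{x'}P(x,x')m_{x,x'}=0. \tag{6}
$$

Thus $C(x,y;x',y')=P(x,x')P(y,y')(1+m_{x,x'}(y,y'))$ is a Markov kernel, with marginals $P(x,\cdot)$ and $P(y,\cdot)$. It satisfies (K3), because

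$$
\begin{aligned}
\sum_yP^k(x,y)P(y,y')\big(1+m_{x,x'}(y,y')\big)
&=P^{k+1}(x,y')+\pi(y')\,(I-P^*P)v_{x,x'}(y')\\
&=P^{k+1}(x,y')+\pi(y')\Big(q_{x'}(y')-\sum_zP(x,z)q_z(y')\Big)\\
&=P^k(x',y').
\end{aligned}
$$

**Gluing $N$ pairs.** Simply adding the $N$ perturbations could give negative probabilities. We use instead a complex product. With $\mathrm i^2=-1$, set

$$
\psi_{x'}=\frac27\,\mathrm{Im}\prod_{j=1}^N\Big(1+\frac{7\mathrm i}{2}\,m_{x,x'}(y_j,y'_j)\Big).
$$

By (6), $|\psi_{x'}|\le\frac27(1+1/N)^{N/2}\le\frac27\sqrt e<\frac12$. Therefore

$$
K(x,\mathbf y;x',\mathbf y')=P(x,x')\Big(1+\psi_{x'}-\sum_zP(x,z)\psi_z\Big)\prod_{j=1}^NP(y_j,y_j')
$$

is nonnegative. Its sum over $x'$ is $\prod_jP(y_j,y'_j)$.

Now fix $j$, and sum over the $y'_l$ with $l\ne j$. By the first identity in (6), each corresponding factor of the complex product averages to $1$. So $\psi_{x'}$ averages to $m_{x,x'}(y_j,y'_j)$. By the second identity, $\sum_zP(x,z)\psi_z$ then averages to zero. The marginal of $(x',y'_j)$ is thus $C(x,y_j;\cdot)$, and in particular that of $x'$ is $P(x,\cdot)$. This proves (K1) and (K2). ∎

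### B.4 Proof of Corollary 3.5

Write $\pi_*=\min_x\pi(x)$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. Since $q_x-1=(P^{*k}-\Pi)(\mathbf 1_x/\pi(x))$, we have $\|q_x-1\|_\pi\le r_k\pi_*^{-1/2}$. On centred functions, $P^*P$ has norm $r_1^2$. Also, $\|\cdot\|_\infty\le\pi_*^{-1/2}\|\cdot\|_\pi$. If $r_1<1$, it follows that

$$
\eta_k\le\frac{r_k}{(1-r_1^2)\pi_*},
$$

and Theorem 3.4 gives the first claim.

For the second, let $\mathcal D$ be the set of $g$ such that $g(y)=Pg(x)$ whenever $P(x,y)>0$. The identity

$$
\|g\|_\pi^2-\|Pg\|_\pi^2=\sum_{x,y}\pi(x)P(x,y)\big(g(y)-Pg(x)\big)^2
$$

shows that $\mathcal D=\{g:\|Pg\|_\pi=\|g\|_\pi\}$. If $r_1=1$, then $\mathcal D$ contains a centred $g\ne0$.

When $N_k\ge1$, conditioning the identity $g(Y_1)=Pg(Y_0)$ on $X$ gives $P^kg(X_1)=P^{k+1}g(X_0)$, from every starting point. Hence $P^kg\in\mathcal D$. If this held for all large $k$, the sequence $\|P^kg\|_\pi$ would be eventually constant. It tends to zero, so $P^kg=0$ for some $k$, contrary to invertibility. ∎

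## C Proofs of Section 4

We use two results on martingale problems in Euclidean space.

- **Well-posedness** [21, Theorem 7.2.1]. A driftless diffusion operator whose diffusion matrix is bounded, jointly continuous in time and space, and uniformly positive definite has a well-posed martingale problem. The solution depends measurably on the starting point.
- **Superposition** [22, Theorem 2.5]. Let $\mathcal A_s$ be a diffusion operator with bounded measurable coefficients. Let $(\nu_s)$ be a weakly continuous curve of probability measures solving $\partial_s\nu_s=\mathcal A_s^*\nu_s$ in the sense of distributions. Then $(\nu_s)$ is the curve of marginals of some solution of the martingale problem.

### C.1 Proof of Theorem 4.1

By scaling, take $\sigma=1$. Fix $N\ge1$ with $N\rho^{2k}\le1$.

**Step 1: reduction.** Let $F_l$ be $1-1/l$ times a mollification of $F$ at scale $1/l$, and let $P_l$ be the corresponding kernel. Drive all the chains by the same noise. If $x_l\to x$, the trajectory for $F_l$ from $x_l$ converges at each time to the trajectory for $F$ from $x$. Hence $P_l^kf(x_l)\to P^kf(x)$ for bounded continuous $f$, and both sides of (3) converge by dominated convergence.

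By Proposition 2.1, we may therefore assume that $F$ is smooth, with bounded derivatives of all positive orders, and that $N\rho^{2k}<1$. Fix $\tau$ with $N\rho^{2k}<\tau<1$.

**Step 2: interpolation within one transition.** Let $\xi_0,\dots,\xi_{k-1},\zeta$ be independent standard Gaussian vectors. For $s\in[0,1]$ and $z\in\mathbb R^d$, start the chain at $z+\sqrt{1-s}\,\xi_0$. Run it for $k-1$ steps with noises $\xi_1,\dots,\xi_{k-1}$, and apply $F$ once more. Call the result $G_s(z)$. Since $F$ has been applied $k$ times, the Jacobian matrix $G'_s(z)$ has operator norm at most $\rho^k$.

Put $a_s=1-\tau+\tau s$, and let $\Lambda_s(z,\cdot)$ be the law of $G_s(z)+\sqrt{a_s}\,\zeta$. If $H_a$ denotes convolution with the centred Gaussian density $\varphi_a$ of covariance $aI$, then

$$
\Lambda_sg=H_{1-s}P^{k-1}\big[(H_{a_s}g)\circ F\big]. \tag{7}
$$

In particular, $\Lambda_1=P^k$. Also, $\Lambda_0(F(x),\cdot)$ is the law of $F(y)+\sqrt{1-\tau}\,\zeta$ when $y$ has law $P^k(x,\cdot)$.

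Define the matrix

$$
M_s(z,w)=\frac{\mathbf E\big[G_s'(z)\,\varphi_{a_s}(w-G_s(z))\big]}{\mathbf E\big[\varphi_{a_s}(w-G_s(z))\big]} .
$$

Its norm is at most $\rho^k$. It is jointly continuous in $(s,z,w)$ by dominated convergence, since $a_s\ge1-\tau>0$.

For $g\in C_c^\infty$, the function $(s,z)\mapsto\Lambda_sg(z)$ is smooth with bounded derivatives, and

$$
\Big(\partial_s+\frac12\Delta\Big)\Lambda_sg=\frac\tau2\Lambda_s\Delta g,
\qquad
\nabla\Lambda_sg(z)=\int M_s(z,w)^{\mathsf T}\nabla g(w)\,\Lambda_s(z,dw). \tag{8}
$$

The first identity comes from (7). The second comes from differentiating $\mathbf E\,g(G_s(z)+\sqrt{a_s}\,\zeta)$ in $z$.

**Step 3: the joint kernel.** On $(\mathbb R^d)^{1+N}$, consider the operator

$$
\mathcal A_s^N=\frac12\Delta_z+\frac\tau2\sum_{j=1}^N\Delta_{w_j}
+\sum_{j=1}^N\sum_{\alpha,\beta=1}^dM_s(z,w_j)_{\alpha\beta}\,\partial_{w_{j,\alpha}}\partial_{z_\beta}. \tag{9}
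$$

The quadratic form of its diffusion matrix at $(p,q)$, where $q=(q_1,\dots,q_N)$, is

$$
|p|^2+\tau|q|^2+2\sum_j\langle q_j,M_s(z,w_j)p\rangle
\ \ge\ |p|^2+\tau|q|^2-2\sqrt N\rho^k|p|\,|q| . \tag{10}
$$

This is uniformly positive definite, because $N\rho^{2k}<\tau$. The martingale problems for $\mathcal A^N$ and $\mathcal A^1$ are therefore well posed.

Given $(x,y_1,\dots,y_N)$, start the diffusion (9) from

$$
Z_0=F(x),\qquad W_0^j=F(y_j)+\sqrt{1-\tau}\,\zeta_j,
$$

with independent standard Gaussian vectors $\zeta_j$. Let $K(x,y_1,\dots,y_N;\cdot)$ be its law at time $1$.

By Lévy's characterisation, $Z-Z_0$ is a standard Brownian motion in $\mathbb R^d$. Likewise, $\tau^{-1/2}(W^j-W^j_0)_j$ is a standard Brownian motion in $\mathbb R^{Nd}$, independent of the initial condition. This gives (K1).

Each pair $(Z,W^j)$ solves the martingale problem for $\mathcal A^1$. By uniqueness, its law at time $1$ is a kernel $C(x,y_j;\cdot)$, the same for every $j$. This gives (K2).

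**Step 4: the conditional law.** Fix $x$, and set

$$
\nu_s(dz,dw)=H_s(F(x),dz)\,\Lambda_s(z,dw).
$$

This curve is weakly continuous. By Step 2, $\nu_0$ is the law of $(Z_0,W^j_0)$ when $y_j$ has law $P^k(x,\cdot)$, and $\nu_1=P(x,dz)P^k(z,dw)$.

For $f,g\in C_c^\infty$, the identities (8) give

$$
\begin{aligned}
\frac d{ds}\nu_s(f\otimes g)
&=H_s\Big[\tfrac12\Delta(f\,\Lambda_sg)+f\,\partial_s\Lambda_sg\Big](F(x))\\
&=H_s\Big[\tfrac12(\Delta f)\Lambda_sg+\langle\nabla f,\nabla\Lambda_sg\rangle+\tfrac\tau2f\,\Lambda_s\Delta g\Big](F(x))\\
&=\nu_s\big(\mathcal A^1_s(f\otimes g)\big).
\end{aligned}
$$

Linear combinations of such products approximate every test function in the $C^2$ norm. So $(\nu_s)$ solves the forward equation for $\mathcal A^1$. By superposition and well-posedness, the diffusion started from $\nu_0$ has law $\nu_1$ at time $1$. This is (K3) with $Q=P^k$, and Lemma 2.3 gives $N_k\ge N$.

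**Sharpness.** If $F(x)=\rho x$ with $\rho<1$, linear functions are centred eigenfunctions of $P^k$ with eigenvalue $\rho^k$. Thus $r_k\ge\rho^k$, and Proposition 2.2 gives $N_k\le\rho^{-2k}$. ∎

### C.2 Proof of Theorem 4.2

**Sufficiency.** Put $\delta=h/k$, and let $F_\delta$ be the time-$\delta$ flow of the vector field $b$. By (5), $F_\delta$ is $e^{-\kappa\delta}$-Lipschitz. Theorem 4.1 therefore gives (3), with $N=\lfloor e^{2\kappa h}\rfloor$, for the chain

$$
x_{i+1}=F_\delta(x_i)+B_{(i+1)\delta}-B_{i\delta}.
$$

Let $X$ be driven by the same Brownian motion. Since $F_\delta$ is $1$-Lipschitz, the error $|x_i-X_{i\delta}|$ grows in one step by at most

$$
\Big|F_\delta(X_{i\delta})-X_{i\delta}-\int_{i\delta}^{(i+1)\delta}b(X_s)\,ds\Big|.
$$

By path continuity, this is almost surely $o(\delta)$, uniformly on bounded time intervals. Hence $x_{\lfloor t/\delta\rfloor}\to X_t$ as $k\to\infty$, whenever $x_0\to X_0$. As in Step 1 of Appendix C.1, inequality (3) passes to the limit. The continuous-time form of Proposition 2.1 provides the coupling.

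**Necessity.** Take an $(h,1)$-coupling $(X,Y)$ and a linear function $f$. Put $u=P_hf$. The solution of the equation is $C^1$ in its starting point, with Jacobian bounded at time $h$, so $u$ is $C^1$.

For a uniform partition $(t_i)$ of $[1,t]$, Jensen's inequality and (2) give

$$
\sum_i\big(u(X_{t_{i+1}})-u(X_{t_i})\big)^2
\le\mathbf E\Big[\sum_i\big(f(Y_{t_{i+1}})-f(Y_{t_i})\big)^2\;\Big|\;X\Big].
$$

Let the mesh tend to zero. The left side converges in probability to $\int_1^t|\nabla u|^2(X_s)\,ds$. The sum on the right converges in $L^1$ to $\int_1^t|\nabla f|^2(Y_s)\,ds$, since the drift has locally bounded second moment. Using (2) again,

$$
\int_1^t|\nabla u|^2(X_s)\,ds\le\int_1^tP_h\big(|\nabla f|^2\big)(X_s)\,ds\qquad\text{almost surely.}
$$

Divide by $t-1$, and let $t\downarrow1$ along a sequence. Since $X_1$ has full support, we obtain

$$
|\nabla P_hf|^2\le P_h\big(|\nabla f|^2\big)\qquad\text{everywhere.} \tag{11}
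$$

As $f$ is an arbitrary linear function, the map $x\mapsto\mathbf E_xX_h$ is $1$-Lipschitz. But $\mathbf E_xX_h=x+hb(x)+o(h)$. Hence, for arbitrarily small $h$,

$$
|x-y|^2+2h\langle b(x)-b(y),x-y\rangle+o(h)\le|x-y|^2 .
$$

This gives (5) with $\kappa=0$. ∎

### C.3 Proof of Theorem 4.3

We use two classical facts about compact manifolds [13, Chapters 1 and 7].

- A diffusion operator with smooth coefficients and nonnegative, possibly degenerate, symbol has a well-posed martingale problem.
- The heat semigroup $\vec P_h$ on one-forms has a smooth kernel $\vec p_h$ and satisfies $dP_h=\vec P_hd$. If $\mathrm{Ric}\ge2\kappa$, then $\|\vec p_h(z,w)\|\le e^{-\kappa h}p_h(z,w)$, where $p_h>0$ is the scalar heat kernel.

**Sufficiency.** Let $1\le N\le e^{2\kappa h}$. Identify one-forms with vectors, and set $M(z,w)=\vec p_h(z,w)^{\mathsf T}/p_h(z,w)$. This is a smooth field of maps $T_z\mathcal X\to T_w\mathcal X$, of norm at most $e^{-\kappa h}$. The identities (8) hold with $\tau=1$ and $\Lambda_s=P_h$ for all $s$.

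Define $\mathcal A^N$ on $\mathcal X^{1+N}$ by (9) with $\tau=1$, taking the mixed derivatives in orthonormal frames. Its symbol is nonnegative by (10), with $e^{-\kappa h}$ in place of $\rho^k$. Its martingale problem is thus well posed.

Fix $\delta>0$, and let $K$ and $C$ be the time-$\delta$ transition kernels for $\mathcal A^N$ and $\mathcal A^1$. The first component is a Brownian motion on $\mathcal X$, the others form a Brownian motion on $\mathcal X^N$, and each pair $(Z,W^j)$ has generator $\mathcal A^1$. So (K1) and (K2) hold with $P=P_\delta$.

By the computation in Step 4 of Appendix C.1, the curve $P_s(x,dz)P_h(z,dw)$ solves the forward equation for $\mathcal A^1$. Superposition applies after embedding $\mathcal X^2$ in a Euclidean space. The resulting process stays on $\mathcal X^2$, because its paths are continuous and all its marginals are supported there. Well-posedness then gives (K3) with $Q=P_h$.

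Lemma 2.3 yields (3) for times in $\delta\mathbb N$. Since $\delta$ is arbitrary, (3) holds at all rational times, and $N_h\ge N$.

**Necessity.** The proof of (11) applies unchanged to every smooth $f$. Differentiating (11) at $h=0$ and using Bochner's formula gives

$$
0\le\tfrac12\Delta|\nabla f|^2-\langle\nabla f,\nabla\Delta f\rangle
=\|\mathrm{Hess}\,f\|^2+\mathrm{Ric}(\nabla f,\nabla f).
$$

At any given point, we may choose $f$ with a prescribed gradient and zero Hessian. Hence $\mathrm{Ric}\ge0$. ∎
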